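\documentclass[journal]{IEEEtran}

\usepackage{amsfonts,amssymb}
\usepackage{cite}
\usepackage[cmex10]{amsmath}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\LP}{{\sf LP}}
\newcommand{\DL}{{\sf DUAL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Max-product for Maximum Weight Independent Set: A Short Proof via Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sanghavi, Shah and Willsky that relates max-product belief propagation for the max-weight independent set (MWIS) problem to its LP relaxation. Start max-product from zero messages. The theorem says that a node with positive mass in some LP optimum is never rejected at an odd time, and that a node with mass below one in some LP optimum is never accepted at an even time.

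Earlier proofs use exchange arguments on computation trees or on graph covers. We show instead that the optimal dual variable of an edge bounds the messages on that edge, from above at odd times and from below at even times, at exactly the nodes where the theorem needs it. This takes one induction on time, and the theorem follows by summing over the neighbors of a node.
\end{abstract}

\section{Introduction}

In the max-weight independent set (MWIS) problem, each node of a graph has a positive weight, and one seeks a set of pairwise non-adjacent nodes of largest total weight. Two standard heuristics for it are the linear programming (LP) relaxation and max-product belief propagation. Sanghavi, Shah and Willsky \cite[Theorem 5.1]{SSW} proved that the first controls the second: when the messages start at zero, the estimates of max-product bound every LP optimum alternately from above and from below. This is the main theorem of their analysis of max-product, and it holds for all graphs, weights and times. In this paper we give a simpler proof of it.

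We know of two earlier proofs. The one in \cite{SSW}, which also appears in \cite{SS}, first identifies the estimates with optimal independent sets of a computation tree. It then grows a maximal alternating subtree and shows that exchanging nodes along it preserves independence. Finally it projects the subtree to the graph and checks that this gives a feasible perturbation of the LP optimum. Even and Halabi \cite{EH} extend the theorem to packing and covering programs. Besides computation trees, they use a graph cover of large girth on which the LP optimum becomes integral, and they build hybrids of a tree solution and a cover solution. Our proof needs no tree, cover or exchange. It compares two numbers on each directed edge of the given graph.

Its ingredients have precedents. Order-reversing recursions are well known to give alternating bounds (see e.g.\ \cite{GNS,Lel}), usually around a fixed point. Bayati, Borgs, Chayes and Zecchina \cite{BBCZ} use complementary slackness, together with computation trees, to analyze max-product for $b$-matchings. Kanoria et al.\ \cite{KBBCM} relate the fixed points of a bargaining dynamics to optima of the dual matching LP. The resemblance between max-product and dual coordinate descent is pointed out in \cite{SSW} itself. What we believe to be new is the comparison of the MWIS iterates with a dual optimum, which need not be a fixed point.

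\subsection{Our contributions}

In Section \ref{sec:lp} we set up the LP and record its complementary slackness conditions. These are the only outside fact used to prove the theorem, and the Appendix derives them from scratch. In Section \ref{sec:mp} we recall the algorithm.

In Section \ref{sec:main} we state the theorem at full strength and prove it. The new step is Lemma \ref{lem:compare}.

In Section \ref{sec:conv}, which the proof does not need, we draw a further consequence from the same bounds: a converged estimate, with ties read as $\frac12$, is an LP optimum. The other results of \cite{SSW}, on arbitrary fixed points, on a modified algorithm and on MAP estimation, are separate from this theorem and are not treated here.

\section{The LP Relaxation, and its Dual}\label{sec:lp}

Let $G=(V,E)$ be a finite simple graph with node weights $w_i>0$, and write $\cN(i)$ for the set of neighbors of $i$. The relaxation of the MWIS problem and its dual are
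\begin{align*}
\LP:\quad & \max \sum_{i\in V} w_i x_i\\
\text{s.t.}\quad & x_i+x_j\le 1 \quad\text{for } (i,j)\in E,\\
& 0\le x_i\le 1 \quad\text{for } i\in V;\\[6pt]
\DL:\quad & \min \sum_{(i,j)\in E}\lambda_{ij}+\sum_{i\in V}\mu_i\\
\text{s.t.}\quad & \mu_i+\sum_{j\in\cN(i)}\lambda_{ij}\ge w_i \quad\text{for } i\in V,\\
& \lambda\ge0,\quad \mu\ge0.
\end{align*}
There is one variable $\lambda_{ij}=\lambda_{ji}$ per edge. The bounds $x_i\le1$ are left out in \cite{SSW}. They are redundant unless $G$ has an isolated node, and in that case the program without them has no optimum. So including them loses no generality.

\subsection*{Properties of an optimum}

Given $\lambda$, define the {\em residual weight} of node $i$ by
\[
r_i = w_i-\sum_{j\in\cN(i)}\lambda_{ij}.
\]
The next lemma is textbook complementary slackness. It does not require the optimum to be integral, extreme or unique.

\begin{lemma}\label{lem:cs}
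For every optimum $x^*$ of \LP\ there is a vector $\lambda\ge0$ such that
\begin{enumerate}
\item[(a)] if $x^*_i>0$ then $r_i\ge0$;
\item[(b)] if $x^*_i<1$ then $r_i\le0$;
\item[(c)] if $\lambda_{ij}>0$ then $x^*_i+x^*_j=1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For feasible $x$ and $(\lambda,\mu)$, the dual objective minus the primal objective equals
\begin{multline}\label{eq:gap}
\sum_{i} x_i(\mu_i-r_i)+\sum_{i}(1-x_i)\mu_i\\
+\sum_{(i,j)\in E}(1-x_i-x_j)\lambda_{ij},
\end{multline}
and every factor here is nonnegative. By LP duality \cite[Ch.~7]{Sch}, some feasible $(\lambda,\mu)$ has the same objective value as $x^*$. Then every product in (\ref{eq:gap}) vanishes. Thus $x_i^*>0$ gives $r_i=\mu_i\ge0$, and $x^*_i<1$ gives $r_i\le\mu_i=0$. The last sum gives (c).
\end{IEEEproof}

\section{The Max-product Iteration}\label{sec:mp}

We use the logarithmic form of the algorithm, as in \cite[Eqs.\ (2)--(5)]{SSW}. Write $(z)_+=\max\{z,0\}$.

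\vspace{.08in}
\noindent{\bf Max-product from zero messages}
\vspace{.05in}
\hrule
\vspace{.08in}
\begin{itemize}
\item[(o)] Set $\gamma^1_{i\to j}=0$ for every ordered pair of neighbors $i,j$.
\item[(i)] For $t\ge1$, set
\begin{equation}\label{eq:update}
\gamma^{t+1}_{i\to j}=\Big(w_i-\sum_{k\in\cN(i)\setminus\{j\}}\gamma^t_{k\to i}\Big)_+ .
\end{equation}
\item[(ii)] At time $t$, node $i$ computes
\[
b^t_i=w_i-\sum_{k\in\cN(i)}\gamma^t_{k\to i}.
\]
Its estimate $x_i(\gamma^t)$ is $1$ if $b_i^t>0$, is $0$ if $b_i^t<0$, and is ? if $b_i^t=0$.
\end{itemize}
\vspace{.05in}
\hrule
\vspace{.1in}

\noindent{\bf Remark.} The zero messages carry the time index $1$. This is the convention under which the theorem is stated and proved in \cite[Section V]{SSW}, where the computation tree at time $1$ is a single node. If they are given the index $0$, as in \cite[Section III]{SSW} and \cite{EH}, then ``odd'' and ``even'' must be interchanged throughout.

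\section{Analysis of the Iterates via the Dual}\label{sec:main}

\begin{theorem}[Sanghavi, Shah and Willsky \cite{SSW}]\label{thm:main}
Run max-product from zero messages on any weighted graph $G$, and let $i$ be any node.
\begin{enumerate}
\item If some optimum $x^*$ of \LP\ has $x^*_i<1$, then $x_i(\gamma^t)\in\{0,?\}$ for every even $t$.
\item If some optimum $x^*$ of \LP\ has $x^*_i>0$, then $x_i(\gamma^t)\in\{1,?\}$ for every odd $t$.
\end{enumerate}
\end{theorem}

In particular, if the estimate at a node settles on $0$ or on $1$, then every optimum of \LP\ takes that value there. At a node that is fractional in some optimum, the estimate can settle only on~?.

\subsection*{Proof of Theorem \ref{thm:main}}

Fix any optimum $x^*$, and take $\lambda$ from Lemma \ref{lem:cs}.

\begin{lemma}\label{lem:compare}
For all $t\ge1$ and all neighbors $i,j$,
\begin{align*}
\gamma^t_{i\to j}&\le\lambda_{ij} &&\text{if $t$ is odd and } x^*_j>0,\\
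\gamma^t_{i\to j}&\ge\lambda_{ij} &&\text{if $t$ is even and } x^*_j<1.
\end{align*}
\end{lemma}

Sum these bounds over the messages entering a node $i$, and apply (a) and (b). This gives
\begin{align}
b^t_i&\ge r_i\ge0 &&\text{if $t$ is odd and } x^*_i>0,\label{eq:odd}\\
b^t_i&\le r_i\le0 &&\text{if $t$ is even and } x^*_i<1,\label{eq:even}
\end{align}
which proves both parts of the theorem. \hfill$\blacksquare$

\begin{IEEEproof}[Proof of Lemma \ref{lem:compare}]
We use induction on $t$. The case $t=1$ holds because $\lambda\ge0$. By the definition of $r_i$, the update (\ref{eq:update}) reads
\[
\gamma^{t+1}_{i\to j}=\Big(\lambda_{ij}+r_i+\sum_{k\in\cN(i)\setminus\{j\}}\big(\lambda_{ki}-\gamma^t_{k\to i}\big)\Big)_+ .
\]

Suppose that $t+1$ is odd and $x^*_j>0$. Then $x^*_i<1$ by feasibility. So $r_i\le0$ by (b), and each term of the sum is nonpositive by induction. Hence $\gamma^{t+1}_{i\to j}\le(\lambda_{ij})_+=\lambda_{ij}$.

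Suppose that $t+1$ is even and $x^*_j<1$. Since messages are nonnegative, we may assume $\lambda_{ij}>0$. Then $x^*_i>0$ by (c). So $r_i\ge0$ by (a), and each term of the sum is nonnegative by induction. Hence $\gamma^{t+1}_{i\to j}\ge\lambda_{ij}$.
\end{IEEEproof}

\begin{example}
The conditions on $x^*_j$ in Lemma \ref{lem:compare} cannot be dropped. Let $G$ be a single edge with $w_1=3$ and $w_2=1$. Then $x^*=(1,0)$, and $\lambda_{12}=2$ satisfies (a)--(c). For all $t\ge2$ we have $\gamma^t_{2\to1}=1<\lambda_{12}<3=\gamma^t_{1\to2}$. Each message obeys only the bound that the lemma assigns to it.
\end{example}

\section{Converged Estimates as LP Optima}\label{sec:conv}

The message of Theorem \ref{thm:main}, as summarized in \cite{SSW}, is that max-product solves \LP\ whenever it converges. The statement of the theorem, however, places no restriction on where the estimate ? may occur. The bounds (\ref{eq:odd}) and (\ref{eq:even}) also account for these ties.

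\begin{corollary}
Suppose that the vector of estimates is the same at some odd time and at some even time, as happens when the estimates converge. Let $y$ be this vector with each ? replaced by $\frac12$. Then $y$ is an optimum of \LP.
\end{corollary}

\begin{IEEEproof}
The strict complementarity theorem of Goldman and Tucker \cite{GT} provides optima $x^*$ and $(\lambda,\mu)$ for which exactly one factor vanishes in each product in (\ref{eq:gap}). Use this pair in Section \ref{sec:main}.

If $x_i^*=1$ then $r_i=\mu_i>0$, so $y_i=1$ by (\ref{eq:odd}). If $x^*_i=0$ then $r_i<\mu_i=0$, so $y_i=0$ by (\ref{eq:even}). If $0<x^*_i<1$, both bounds apply and $y_i=\frac12$. Thus $y$ is $x^*$ with its fractional entries replaced by $\frac12$.

The vector $y$ is feasible, because every neighbor of a node with $x^*_i=1$ has value $0$. An edge with $x^*_i+x^*_j=1$ has either two integral or two fractional endpoints, so $y_i+y_j=1$ as well. Hence every product in (\ref{eq:gap}) still vanishes at $y$, and $y$ is optimal.
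\end{IEEEproof}

\section{Discussion}

The induction does not depend on each constraint having only two variables. Consider binary variables with constraints $\sum_{i\in\alpha}x_i\le c_\alpha$, where the $c_\alpha$ are positive integers, and let $\lambda_\alpha$ be optimal dual variables. The max-product message $\gamma^{t+1}_{\alpha\to j}$ is the $c_\alpha$-th largest of the numbers
\[
\Big(w_i-\sum_{\beta\ni i,\ \beta\ne\alpha}\gamma^t_{\beta\to i}\Big)_+,\qquad i\in\alpha\setminus\{j\},
\]
or zero if there are fewer than $c_\alpha$ of them. If $x^*_j>0$, then fewer than $c_\alpha$ of these $i$ have $x^*_i=1$. If $x^*_j<1$ and $\lambda_\alpha>0$, then at least $c_\alpha$ of them have $x^*_i>0$. With these two observations, the two steps in the proof of Lemma \ref{lem:compare} compare the message with $\lambda_\alpha$ as before. This recovers the oscillation theorem of \cite{EH} for such programs, which include matchings and $b$-matchings. The result of \cite{EH} also allows larger integer ranges for the variables, which we have not considered.

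\appendix[Lemma \ref{lem:cs} without the Duality Theorem]

For completeness we specialize the classical least-squares proof of Farkas' lemma. With it, the proof of Theorem \ref{thm:main} relies on no cited result.

Call an edge {\em tight} if $x^*_i+x^*_j=1$. Let $\lambda$ range over the nonnegative vectors supported on tight edges, so that (c) holds. Measure the violation of (a) and (b) at node $i$ by
\[
d_i=\begin{cases}
\max\{r_i,0\} & \text{if } x^*_i=0,\\
r_i & \text{if } 0<x^*_i<1,\\
\min\{r_i,0\} & \text{if } x^*_i=1.
\end{cases}
\]
The function $\Phi(\lambda)=\sum_i d_i^2$ is continuously differentiable, with $\partial\Phi/\partial\lambda_{ij}=-2(d_i+d_j)$. Every tight edge $(i,j)$ has an endpoint, say $i$, with $x^*_i>0$, and there $d_i\le w_i-\lambda_{ij}$. So $\Phi$ has bounded sublevel sets and attains its minimum.

At a minimizer, $d_i+d_j\le0$ on every tight edge, with equality if $\lambda_{ij}>0$. Also $d_i\ge0$ where $x^*_i=0$, and $d_i\le0$ where $x^*_i=1$. Hence $x^*+\varepsilon d$ is feasible for small $\varepsilon>0$. Since $x^*$ is optimal,
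\begin{align*}
0\ge\sum_i w_id_i&=\sum_i r_id_i+\sum_{(i,j)\in E}\lambda_{ij}(d_i+d_j)\\
&=\sum_i d_i^2 .
\end{align*}
Therefore $d=0$, which is (a) and (b). \hfill$\blacksquare$

\end{document}
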